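# The Fredholm Determinant of the Generalized Neumann Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We evaluate the Fredholm determinant of the uniquely solvable integral equations with the generalized Neumann kernel, for every $C^\infty$ Jordan curve and every smooth nonvanishing coefficient of any index $\kappa$. It is an explicit exponential of the Loewner energy and a Dirichlet energy, multiplied by a positive determinant of order $|2\kappa-1|$. For coefficients with argument $\kappa\arg z+\alpha$ and modulus one, the equations remain well conditioned as $|\kappa|\to\infty$ if the curve is strictly starlike about the origin. They are exponentially ill conditioned if it is not starlike. In borderline cases of finite order, Tracy–Widom constants appear. We deduce a Borodin–Okounkov identity for smooth circle diffeomorphisms with smooth positive weights. For analytic diffeomorphisms, the corresponding strong Szegő formula holds exactly when the welding curve is strictly starlike.

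**AMS Subject Classification Codes:** 30E25; 45B05; 47B35; 30C62.

**Key Words:** Riemann–Hilbert problem, Generalized Neumann kernel, Fredholm determinant, Loewner energy, Strong Szegő theorem.

## 1. Introduction

The Riemann–Hilbert problem $\operatorname{Re}[Af]=\gamma$ on a Jordan curve can be reduced to integral equations with operators $I\pm\mathcal N$, where $\mathcal N$ has the generalized Neumann kernel. Wegmann, Murid and Nasser [20] showed that $I+\mathcal N$ is invertible when the index $\kappa$ of $A$ is at most zero, and that $I-\mathcal N$ is invertible otherwise. Nasser [13] based a numerical method on these operators and on finite rank modifications of them. These results say that certain Fredholm determinants are nonzero. We ask what the determinants are, and how nearly singular the equations become when the index is large.

Some special cases are known. For $A=1$, the determinant is an exponential of the Loewner energy, by work of Schiffer [14], Takhtajan and Teo [15] and Wang [19]. On the circle, its evaluation amounts to the identity of Geronimo and Case [6] and Borodin and Okounkov [4] for Toeplitz determinants. Martino and Wang [12] recently expressed the Loewner energy through a fermionic Grunsky operator, which corresponds to one particular coefficient of index $1/2$. Teo [16] obtained related formulas for period matrices of holomorphic differentials of higher order.

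The purpose of this paper is to treat an arbitrary smooth curve and an arbitrary smooth coefficient together. The resulting formula (Theorem 4) resembles the bosonization formulas of [1]. It leads to a phase transition at large index (Theorem 8), which on the circle includes the transition studied in [7, 3].

The formula also evaluates the finite Fourier sections of a weighted composition operator on the circle (Theorem 9). Infinite determinants associated with composition operators occur in [5, 12], but we know of no earlier Szegő theorem of this kind for the finite sections. The theorems of Johansson [8] and Johansson and Wolfs [9] concern a different Coulomb gas, in which the particles interact through their Euclidean distances on the curve.

Notation and auxiliary results are collected in §2. The determinant is evaluated in §3, and large indices are studied in §4. The Szegő theorem is proved in §5. Examples and conclusions follow in §6 and §7.

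## 2. Auxiliary Material

Throughout, smooth means $C^\infty$. Let $\Omega\ni0$ be a bounded Jordan region with exterior $\Omega^-$. Its boundary $\Gamma$ has a smooth, positively oriented, $2\pi$-periodic parametrization $\eta$ with $\dot\eta\ne0$. Functions on $\Gamma$ are identified with functions of the parameter, and operators act on complex $L^2(0,2\pi)$. All arguments are continuous branches. We call $\Gamma$ *starlike* if $(\arg\eta)'\ge0$, and *strictly starlike* if $(\arg\eta)'>0$.

Let $A$ be smooth and nowhere zero, with $A(t+2\pi)=\pm A(t)$. Its index $\kappa$ is the increment of $\arg A$ divided by $2\pi$. The Riemann–Hilbert problem has $\kappa\in\mathbb Z$, but half-integers will be useful. The operator $\mathcal N$ has the kernel

$$N(s,t)=\frac1\pi\operatorname{Im}\left(\frac{A(s)}{A(t)}\frac{\dot\eta(t)}{\eta(t)-\eta(s)}\right),\qquad N(t,t)=\frac1\pi\operatorname{Im}\left(\frac{\ddot\eta}{2\dot\eta}-\frac{\dot A}{A}\right).$$

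It is of trace class, and $\operatorname{tr}\mathcal N=1-2\kappa$. Multiplying $A$ by a positive function replaces $\mathcal N$ by a similar operator.

Let $F$ and $G$ map $\Omega$ and $\Omega^-$ conformally onto the interior and the exterior of the unit circle, with

$$F(z)\sim z/r_+\quad(z\to0),\qquad G(z)\sim z/r_-\quad(z\to\infty),\qquad r_\pm>0.$$

Both maps are smooth up to $\Gamma$. Write $F(\eta(t))=e^{ix(t)}$ and $G(\eta(t))=e^{iy(t)}$, and put

$$\rho=r_+/r_-,\qquad L=\log|\eta|,\qquad \tau=\arg\frac{\dot\eta}{i\eta}.$$

The means of a periodic function $\varphi$ with respect to $dx$ and $dy$ are denoted by $\langle\varphi\rangle_+$ and $\langle\varphi\rangle_-$. The conjugation operators are defined by

$$\mathcal K_+e^{ikx}=-i\operatorname{sgn}(k)e^{ikx},\qquad \mathcal K_-e^{iky}=-i\operatorname{sgn}(k)e^{iky}.$$

We set

$$\mathcal H=\mathcal K_++\mathcal K_-,\qquad E(\varphi,\psi)=\int_0^{2\pi}\varphi\,d(\mathcal H\psi),\qquad E(\varphi)=E(\varphi,\varphi).$$

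The form $E$ is symmetric and complex bilinear. For real $\varphi$, the number $E(\varphi)$ is the sum of the Dirichlet integrals of the bounded harmonic extensions of $\varphi$ to $\Omega$ and $\Omega^-$. The Loewner energy [15, 19] is

$$I^L=\frac1\pi\int_\Omega\left|\frac{F''}{F'}\right|^2+\frac1\pi\int_{\Omega^-}\left|\frac{G''}{G'}\right|^2+4\log\rho .$$

The following identities are elementary. The last one also appears in [18].

**Lemma 1.** *With suitable branches of $x$ and $y$,*

$$\arg\eta-x=\mathcal K_+L,\quad \arg\eta-y=-\mathcal K_-L,\quad \mathcal HL=y-x,\quad \mathcal H\tau=\log(\dot x/\dot y), \tag{2.1}$$

$$E(\varphi,L)=2\pi(\langle\varphi\rangle_--\langle\varphi\rangle_+),\quad E(L)=-2\pi\log\rho,\quad E(\tau,L)\in4\pi^2\mathbb Z, \tag{2.2}$$

$$I^L=E(\tau)/\pi+2\log\rho. \tag{2.3}$$

*Proof.* The analytic functions $\log(z/F)$ and $\log(z/G)$ give the first three identities in (2.1), and also $\langle L\rangle_\pm=\log r_\pm$.

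The function $\log(zF'/F)$ vanishes at $0$. Its boundary values are $\log\dot x-\log|\dot\eta/\eta|-i\tau$ modulo $2\pi i$. The analogous statement holds for $G$ at $\infty$. Hence $\langle\tau\rangle_\pm\in2\pi\mathbb Z$ and

$$\mathcal K_+\tau=\log\dot x-\log|\dot\eta/\eta|,\qquad \mathcal K_-\tau=-\log\dot y+\log|\dot\eta/\eta|.$$

This proves (2.1) and (2.2).

Up to constants, $-\arg F'=\tau+\mathcal K_+L$ and $-\arg G'=\tau-\mathcal K_-L$. The cross terms in the two Dirichlet integrals are $\mp2\int\tau\,dL$, and they cancel. Thus $I^L=(E(\tau)+E(L))/\pi+4\log\rho$, which is (2.3). □

We use the following known evaluation.

**Theorem 2** ([14, 15, 19]). *For $A=1$, the nonzero eigenvalues of $\mathcal N$ consist of the simple eigenvalue $1$ and pairs $\pm\lambda_j$, and $\prod_j(1-\lambda_j^2)=e^{-I^L/12}$. Thus $\det(I+\mathcal N)=2e^{-I^L/12}$.*

Let $C$ be the Cauchy projection. Its range is the closed span of $F^k$, $k\ge0$, and its kernel is the closed span of $G^k$, $k\le-1$. Put $\bar Ch=\overline{C\bar h}$. Plemelj's formula gives

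$$I+\mathcal N=ACA^{-1}+\bar A\,\bar C\,\bar A^{-1}. \tag{2.4}$$

Let $\Pi_+$ and $\Pi_-$ be the projections onto the strictly positive and strictly negative frequencies in $t$. The projections

$$X=I-C,\qquad X^\#=I-\bar C$$

differ from $\Pi_-$ and $\Pi_+$, respectively, by operators with smooth kernels. Put

$$u=A/\bar A,\qquad Q=uXu^{-1},\qquad Q^\#=X^\#.$$

By (2.4), multiplication by $\bar A$ makes $\mathcal N$ similar to $I-Q-Q^\#$. The next lemma is the trace argument of [2] for a pair of projections.

**Lemma 3.** *If $n=1-2\kappa\ge0$, then $\det(I+z\mathcal N)=(1+z)^n\det(I-z^2QQ^\#)$.*

*Proof.* Identify $\mathcal N$ with $I-Q-Q^\#$. Then

$$Q\mathcal N=-QQ^\#,\qquad Q^\#\mathcal N=-Q^\#Q,\qquad \mathcal N^2-\mathcal N=QQ^\#+Q^\#Q. \tag{2.5}$$

In particular, $QQ^\#$ is of trace class, and

$$\operatorname{tr}(\mathcal N^{j+2}-\mathcal N^{j+1})=2(-1)^j\operatorname{tr}(QQ^\#)^{\lfloor j/2\rfloor+1}\qquad(j\ge0).$$

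Hence $\operatorname{tr}\mathcal N^{2k-1}=n$ and $\operatorname{tr}\mathcal N^{2k}=n+2\operatorname{tr}(QQ^\#)^k$ for $k\ge1$. The logarithms of the two sides therefore have the same Taylor series. □

Finally, let $S_n=\{-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2\}$. For smooth periodic $v$, define $D_0(v)=1$ and

$$D_n(v)=\det\left[\frac1{2\pi}\int_0^{2\pi}e^{v}\sqrt{\dot x\dot y}\;e^{i(jx-ky)}\,dt\right]_{j,k\in S_n}.$$

Since $x$ and $y$ both increase, Andréief's identity gives

$$D_n(v)=\frac1{n!}\int_{[0,2\pi)^n}\prod_{j<k}|e^{ix(t_j)}-e^{ix(t_k)}|\,|e^{iy(t_j)}-e^{iy(t_k)}|\prod_{j}\left(e^v\sqrt{\dot x\dot y}\right)(t_j)\frac{dt_j}{2\pi}. \tag{2.6}$$

In particular, $D_n(v)>0$ for real $v$.

## 3. The Determinant Formula

**3.1. Statement.** Define the smooth periodic function $\vartheta$ by

$$\arg A=\kappa\arg\eta+\tfrac12\tau+\vartheta .$$

An additive constant in $\vartheta$ plays no role below.

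**Theorem 4.** *Let $n=|2\kappa-1|$. Put $\varepsilon=1$ if $\kappa\le\frac12$, and $\varepsilon=-1$ otherwise. Then*

$$\boxed{\;\det(I+\varepsilon\mathcal N)=2^n\rho^{-n^2/4}\,D_n(\varepsilon\mathcal H\vartheta)\,\exp\left(\frac{I^L}{24}-\frac{E(\vartheta)}{2\pi}\right).\;} \tag{3.1}$$

We first find the dependence on the coefficient at index $1/2$, and then change the index in steps of $1/2$. Each step has rank one, provided that complex phases are allowed.

**3.2. Complex Phases.** Let $\psi$ be a smooth periodic complex function. For $n\ge0$, put

$$a_n=\eta^{1-n}e^{i\psi},\qquad P_n=a_nCa_n^{-1},\qquad P^\#=e^{-i\psi}\bar Ce^{i\psi},\qquad R_n=P_n+P^\#.$$

The operator $R_n-I$ has a smooth kernel. Its determinant $\Delta_n(\psi)=\det R_n$ is entire along every complex line of functions $\psi$. Define

$$\vartheta_n=\psi-\tfrac12\tau+\tfrac i2(n-1)L .$$

Suppose that $\kappa=(1-n)/2$, and choose $\psi$ so that $\vartheta_n=\vartheta$. Then $\eta^{1-n}e^{2i\psi}=A/\bar A$, so (2.4) gives

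$$\Delta_n(\psi)=\det(I+\mathcal N). \tag{3.2}$$

Put $w_+=e^{\mathcal K_+\psi}$ and $w_-=e^{-\mathcal K_-\psi}$. The systems

$$f_k=w_+e^{ikx},\qquad g_k=w_-e^{iky}\qquad(k\in\mathbb Z)$$

are Riesz bases. The functionals dual to the second are $g_k^*(h)=\langle hw_-^{-1}e^{-iky}\rangle_-$.

The functions $Y=\psi+i\mathcal K_+\psi$ and $Z=\psi-i\mathcal K_-\psi$ extend analytically to $\Omega$ and $\Omega^-\cup\{\infty\}$. For real $\psi$, they are the functions used in [13]. We have

$$e^{i\psi}=w_+e^{iY}=w_-e^{iZ},\qquad Y(0)=\langle\psi\rangle_+,\qquad Z(\infty)=\langle\psi\rangle_-.$$

Likewise, $e^{-i\psi}/w_\pm$ are exponentials of antianalytic functions in the respective regions. Consequently, with closed spans,

$$\begin{aligned}\operatorname{ran}P_n&=\operatorname{span}\{f_k:k\ge1-n\},&\ker P_n&=\operatorname{span}\{g_k:k\le-n\},\\ \operatorname{ran}P^\#&=\operatorname{span}\{f_k:k\le0\},&\ker P^\#&=\operatorname{span}\{g_k:k\ge1\}.\end{aligned} \tag{3.3}$$

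**3.3. Variation of the Coefficient.**

**Lemma 5.** *There is a constant $c\ne0$, independent of $\psi$, such that $\Delta_0(\psi)=c\,e^{-E(\vartheta_0)/2\pi}$.*

*Proof.* Write $R=R_0$ and $B=P_0-P^\#$. By (3.3), the two ranges are complementary, and so are the two kernels. Thus $Rh=0$ implies $P_0h=P^\#h=0$, and then $h=0$. So $R$ is invertible.

Let $\epsilon_k=1$ for $k\ge1$ and $\epsilon_k=-1$ for $k\le0$. Define $J_+f_k=\epsilon_kf_k$ and $J_-g_k=\epsilon_kg_k$. Then (3.3) gives

$$J_+R=B,\qquad RJ_-=B.$$

Vary $\psi$ in the direction $\varphi$. The variation of $R$ is $i[\varphi,B]$. This commutator has trace zero, since its kernel on the diagonal is a constant multiple of $\dot\varphi$. As $R^{-1}-I$ is of trace class,

$$\delta\log\Delta_0=i\operatorname{tr}\big((R^{-1}-I)[\varphi,B]\big)=i\operatorname{tr}\big(\varphi[B,R^{-1}]\big)=i\operatorname{tr}\big(\varphi(J_+-J_-)\big).$$

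The principal value kernel of $J_+$ is

$$\frac{w_+(s)}{w_+(t)}\frac{\dot x(t)}{2\pi}\left(i\cot\frac{x(s)-x(t)}2-1\right)=\frac i\pi\left(\frac1{s-t}+\frac{\dot w_+}{w_+}-\frac{\ddot x}{2\dot x}\right)-\frac{\dot x}{2\pi}+O(s-t).$$

The same formula holds for $J_-$, with $w_-$ and $y$. Hence $i(J_+-J_-)$ has a smooth kernel. By (2.1), its diagonal is

$$-\frac1\pi\frac d{dt}\left(\mathcal H\psi-\frac12\log\frac{\dot x}{\dot y}-\frac i2(y-x)\right)=-\frac1\pi\frac d{dt}\mathcal H\vartheta_0 .$$

Thus $\delta\log\Delta_0=-E(\varphi,\vartheta_0)/\pi$. Integration proves the lemma. □

**3.4. Change of the Index.**

**Lemma 6.** *For all $n\ge0$ and all $\psi$,*

$$\Delta_n(\psi)=2^n\rho^{-n(n-1)/2}e^{-inE(\psi,L)/2\pi}\,D_n(\mathcal H\vartheta_n)\,\Delta_0(\psi).$$

*Proof.* Let $d_n=\det[g_k^*(f_j)]_{1-n\le j,k\le0}$, with $d_0=1$. By (2.1),

$$\mathcal H\psi=\mathcal H\vartheta_n+\tfrac12\log(\dot x/\dot y)+\tfrac i2(n-1)(x-y),$$

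so $d_n=D_n(\mathcal H\vartheta_n)$.

We use induction on $n$. Suppose first that $d_n\ne0$. Then $R_n$ is invertible, by the induction hypothesis and Lemma 5. The Cauchy integral gives

$$P_{n+1}h=P_nh+\ell(h)\,a_{n+1},\qquad \ell(h)=\frac1{2\pi i}\int_\Gamma\frac h{a_n}\,d\eta.$$

Consequently,

$$\Delta_{n+1}/\Delta_n=1+\ell(R_n^{-1}a_{n+1}). \tag{3.4}$$

The residue theorem gives $\ell(f_j)=0$ for $j>-n$ and $\ell(g_k)=0$ for $k<-n$, while

$$\ell(f_{-n})=r_+^ne^{-i\langle\psi\rangle_+},\qquad \ell(g_{-n})=r_-^ne^{-i\langle\psi\rangle_-}.$$

Choose $f=f_{-n}+\sum_{j=1-n}^0c_jf_j$ so that $g_k^*(f)=0$ for $1-n\le k\le0$. The Schur complement formula gives $g_{-n}^*(f)=d_{n+1}/d_n$. By (3.3), we can write $f=p+p^\#$ with $p\in\ker P_n$ and $p^\#\in\ker P^\#$. Also $P^\#f=P_{n+1}f=f$. Hence

$$R_n(p-p^\#)=P^\#f-P_nf=\ell(f)\,a_{n+1}.$$

Substitution into (3.4), together with (2.2), yields

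$$\frac{\Delta_{n+1}}{\Delta_n}=\frac{2\ell(p)}{\ell(f)}=2\,\frac{d_{n+1}}{d_n}\frac{\ell(g_{-n})}{\ell(f_{-n})}=2\,\frac{d_{n+1}}{d_n}\,\rho^{-n}e^{-iE(\psi,L)/2\pi}.$$

This proves the formula for $n+1$ whenever $d_n\ne0$.

For general $\psi$, take a complex line through $\psi$ and the function for which $\vartheta_n=0$. At the latter point $d_n>0$, by (2.6). Analytic continuation along the line completes the induction. □

**3.5. Proof of Theorem 4.** Since $\vartheta_n=\vartheta_0+\frac i2nL$, we have

$$E(\vartheta_n)=E(\vartheta_0)+inE(\psi,L)-\tfrac i2nE(\tau,L)+\left(\tfrac n2-\tfrac{n^2}4\right)E(L).$$

Combining this with (2.2) and Lemmas 5 and 6 gives

$$\Delta_n=c\,\sigma^n\,2^n\rho^{-n^2/4}D_n(\mathcal H\vartheta_n)\,e^{-E(\vartheta_n)/2\pi},\qquad \sigma=e^{-iE(\tau,L)/4\pi}\in\{1,-1\}.$$

For $n=1$ and $\psi=0$, we have $\vartheta_1=-\tau/2$ and $D_1(\mathcal H\vartheta_1)=1$. Theorem 2 and (2.3) then give

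$$2e^{-I^L/12}=2c\sigma e^{-I^L/8}.$$

For $A=\dot\eta^{1/2}$, we have $n=0$ and $\vartheta$ is constant, so $\det(I+\mathcal N)=c$. This kernel is real and antisymmetric, whence $c>0$. Therefore $\sigma=1$ and $c=e^{I^L/24}$. By (3.2), the theorem holds for $\kappa\le\frac12$.

Finally, $-N(t,s)$ is the generalized Neumann kernel formed with $\dot\eta/A$. Passing to this coefficient replaces $\kappa$ by $1-\kappa$ and $\vartheta$ by $-\vartheta$, up to a constant. This gives the case $\kappa>\frac12$. □

**3.6. The Modified Equation.** For $\kappa=0$, Nasser [13, Lemma 11] removes the null space of $I-\mathcal N$ by adding the operator

$$\mathcal P\mu=\int_0^{2\pi}\operatorname{Re}\left[\frac{z_0\dot\eta}{2\pi i\,\eta A}\right]\mu\,dt,$$

whose values are constant functions. He proves invertibility when $\operatorname{Re}[z_0e^{-iY(0)}]\ne0$, where $Y$ and $Z$ are formed with $\psi=\arg A$. This quantity turns out to be a factor of the determinant.

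**Corollary 7.** *For $\kappa=0$,*

$$\det(I-\mathcal N+\mathcal P)=\operatorname{Re}[z_0e^{-iY(0)}]\,\big\langle|A|^{-1}e^{-\operatorname{Im}Z}\big\rangle_-\,\rho^{-1/4}\exp\left(\frac{I^L}{24}-\frac{E(\vartheta)}{2\pi}\right).$$

*Proof.* By Lemma 3 and Theorem 4, the eigenvalue $1$ of $\mathcal N$ is algebraically simple. The product of $1-\lambda$ over the other eigenvalues is $\frac12\det(I+\mathcal N)$.

By (3.3), right and left eigenvectors for the eigenvalue $1$ are $w=|A|f_0$ and $w^*(\mu)=g_0^*(\mu/|A|)$. The determinant of the rank one perturbation is therefore

$$\tfrac12\det(I+\mathcal N)\,\frac{(\mathcal Pw)\,w^*(1)}{w^*(w)}.$$

Here $w^*(w)=D_1(\mathcal H\vartheta)$. Since $w/A=e^{-iY}$, we have $\mathcal Pw=\operatorname{Re}[z_0e^{-iY(0)}]$. Now apply (3.1). □

## 4. Coefficients of Large Index

Let $\omega$ and $\alpha$ be smooth real functions, with $\omega(t+2\pi)=\omega(t)+2\pi$ and $\alpha$ periodic. Let $\mathcal N_n$ be formed with

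$$A_n=e^{i(\kappa\omega+\alpha)},\qquad \kappa=\frac{1-n}2,$$

and put $\delta_n=2^{-n}\det(I+\mathcal N_n)>0$. Up to positive factors, $\omega=\arg\eta$ gives the coefficients $\eta^\kappa A_0$ of [13], and $\omega=\arg\dot\eta$ gives $\dot\eta^\kappa A_0$. Passing to $\dot\eta/A$ shows that the results below also hold for $I-\mathcal N$ as $\kappa\to+\infty$.

For odd $q\ge3$, let $\mathcal A_q$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}_q(\xi+\xi')$, where

$$\operatorname{Ai}_q(\xi)=\frac1{2\pi}\int_{\mathbb R}e^{i(r^q/q+\xi r)}\,dr.$$

Put $\mathsf F_q=\det(I-\mathcal A_q^2)$. The operator $\mathcal A_q$ is a nonzero self-adjoint Hilbert–Schmidt compression of a unitary operator, so $0\le\mathsf F_q<1$. The number $\mathsf F_3\approx0.97$ is the value at zero of the Tracy–Widom distribution [17]. The other $\mathsf F_q$ are its higher order analogues [11].

For a real measure $m$ on $\Gamma$, put

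$$W(m)=\sum_{k\ge1}\frac1k\left(\left|\int e^{ikx}dm\right|^2+\left|\int e^{iky}dm\right|^2\right).$$

**Theorem 8.** *As $n\to\infty$, the following statements hold.*

(a) *If $\dot\omega>0$, then for every $p$,*

$$\delta_n=1+O(n^{-p}),\qquad \big\|(I+\mathcal N_n)^{-1}-(I-\tfrac12\mathcal N_n)\big\|_{L^2\to L^2}=O(n^{-p}).$$

*In particular, the $L^2$ condition numbers of $I+\mathcal N_n$ are bounded.*

(b) *If $\dot\omega\ge0$ has finitely many zeros $t_l$, of finite orders $q_l-1$, then $\delta_n\to\prod_l\mathsf F_{q_l}$.*

(c) *For every $\omega$,*

$$\frac{\log\delta_n}{n^2}\to-\gamma,\qquad \gamma=\frac12\min_\mu W\!\left(\mu-\frac{d\omega}{2\pi}\right),$$

*where $\mu$ ranges over probability measures on $\Gamma$. We have $\gamma>0$ exactly when $\dot\omega$ takes a negative value. In that case there is $c>0$ such that, for all large $n$, the operator $\mathcal N_n$ has an eigenvalue within $e^{-cn}$ of $-1$.*

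Since $1$ is also an eigenvalue, the last statement forces exponential growth of the condition number in the maximum norm and in every weighted $L^2$ norm.

In the proof we write $\nu=n-1$, so that $u^{-1}=e^{i(\nu\omega-2\alpha)}$. The letter $K$ denotes constants independent of $n$.

**4.1. Proof of (a).** Choose $0<2d<\min\dot\omega$. For $k\le2d\nu$, integration by parts shows that the $k$-th Fourier coefficient of $u^{-1}$ is $O((\nu+|k|)^{-p})$ for every $p$.

Let $\Pi'$ and $\Pi''$ project onto the frequencies at most $d\nu$ and at least $-d\nu$, respectively. Summing the moduli of the matrix entries shows that $\Pi'u^{-1}\Pi''$ has trace norm $O(n^{-p})$ for every $p$. The same is true of $X(I-\Pi')$ and $(I-\Pi'')X^\#$, because $X-\Pi_-$ and $X^\#-\Pi_+$ have smooth kernels.

Hence $Xu^{-1}X^\#$ and its complex conjugate $X^\#uX$ have trace norm $O(n^{-p})$. So do $QQ^\#$ and $Q^\#Q$. The estimate for $\delta_n$ follows from Lemma 3. The estimate for the inverse follows from (2.5), the uniform boundedness of $\mathcal N_n$, and

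$$(I+\mathcal N_n)(I-\tfrac12\mathcal N_n)=I-\tfrac12(\mathcal N_n^2-\mathcal N_n).\qquad\square$$

**4.2. Proof of (b).** Write $\dot\omega(t_l+s)=b_ls^{q_l-1}(1+O(s))$ and $\Lambda_l=(b_l\nu)^{1/q_l}$. We first show that, for any fixed smooth periodic $a$ and all integers $k\ge0$,

$$\frac1{2\pi}\int_0^{2\pi}a\,e^{i(\nu\omega+kt)}dt=\sum_l\frac{e^{i(\nu\omega(t_l)+kt_l)}}{\Lambda_l}\,a_{l,\nu}\!\left(\frac k{\Lambda_l}\right)+O\big((\nu+k)^{-2}\big), \tag{4.1}$$

where

$$|a_{l,\nu}(\xi)|\le K(1+\xi)^{-2},\qquad a_{l,\nu}\to a(t_l)\operatorname{Ai}_{q_l}\quad\text{locally uniformly on }[0,\infty). \tag{4.2}$$

Use a partition of unity. The part away from the zeros gives the error term in (4.1). Near $t_l$, substitute $t=t_l+r/\Lambda_l$ and write $q=q_l$. The phase becomes $\Theta(r)+\xi r$, with $\Theta(r)\to r^q/q$ locally uniformly. On the support of the cutoff,

$$\Theta'\ge\tfrac12r^{q-1},\qquad |\Theta^{(j)}|\le K(1+|r|)^{q-j}\quad(j=2,3),$$

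and the first two derivatives of the amplitude are $O((1+|r|)^{-j})$, $j=1,2$.

Where $\xi\ge1$ or $|r|\ge1$, two integrations by parts produce an integrand bounded by

$$K(\xi+r^{q-1})^{-2}(1+|r|)^{-2}.$$

This gives the bound in (4.2). It also makes the tails in $r$ uniformly small, which gives the convergence.

Apply (4.1) with $a=e^{-2i\alpha+ijt}$, $j\in\mathbb Z$. The squared moduli of its left side, summed over $k\ge0$, tend to zero. Thus $\Pi_-u^{-1}\to0$ and $\Pi_+u\to0$ strongly, and $u^{-1}\to0$ weakly. It follows that, in trace norm,

$$Xu^{-1}X^\#=M+o(1),\qquad X^\#uX=M^*+o(1),\qquad M:=\Pi_-u^{-1}\Pi_+ .$$

The matrix of $M$ is the Hankel matrix whose $(j,k)$ entry, for $j,k\ge1$, is (4.1) at $j+k$, with $a=e^{-2i\alpha}$.

Define isometries $V_l:\ell^2\to L^2(0,\infty)$ by

$$V_le_j=e^{ijt_l}\Lambda_l^{1/2}\,\mathbf 1_{((j-1)/\Lambda_l,\;j/\Lambda_l]}.$$

By (4.1), we have $M=\sum_lM_l+o(1)$ in Hilbert–Schmidt norm, where

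$$M_l=\zeta_lV_l^{T}\mathcal A_{l,\nu}V_l,\qquad|\zeta_l|=1.$$

Here $T$ denotes the transpose. The operator $\mathcal A_{l,\nu}$ has the step kernel equal to $a_{l,\nu}((j+k)/\Lambda_l)/a(t_l)$ on the $(j,k)$ cell. By (4.2) and dominated convergence, $\mathcal A_{l,\nu}\to\mathcal A_{q_l}$ in Hilbert–Schmidt norm.

For $l\ne l'$, the operators $V_lV_{l'}^*$ tend weakly to zero. Indeed, testing on indicators of bounded intervals gives $(\Lambda_l\Lambda_{l'})^{-1/2}$ times a bounded geometric sum, with bounded endpoint corrections. Hence $M_lM_{l'}^*$ and $M_l^*M_{l'}$ tend to zero in trace norm, and

$$I-MM^*=\prod_l(I-M_lM_l^*)+o(1)$$

in that norm. Lemma 3 now gives

$$\delta_n=\det(I-QQ^\#Q)=\det\big(I-(Xu^{-1}X^\#)(X^\#uX)\big)\longrightarrow\prod_l\det(I-\mathcal A_{q_l}^2).\qquad\square$$

**4.3. Proof of (c).** The functional $W$ is the energy associated with the kernel

$$\mathsf k(s,t)=-\log|e^{ix(s)}-e^{ix(t)}|-\log|e^{iy(s)}-e^{iy(t)}|.$$

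Put $\beta=\omega-\arg\eta$. Then $\vartheta=-n\beta/2+\vartheta_*$, with $\vartheta_*$ independent of $n$. The usual Laplace argument in (2.6) gives

$$n^{-2}\log D_n(\mathcal H\vartheta)\to-\frac12\min_\mu\left(W(\mu)+\int\mathcal H\beta\,d\mu\right). \tag{4.3}$$

For the upper bound, replace $\mathsf k$ by $\min(\mathsf k,T)$, express the exponent through the empirical measure, and let $T\to\infty$ using weak compactness. For the lower bound, apply Jensen's inequality with $\mu^{\otimes n}$, where $\mu$ has a smooth positive density. Such measures approximate the minimum by convolution, since $\mathsf k(s,t)+2\log|e^{is}-e^{it}|$ is continuous.

By Theorem 4, the limit of $n^{-2}\log\delta_n$ is therefore

$$-\frac12\min_\mu\left(W(\mu)+\int\mathcal H\beta\,d\mu+\frac12\log\rho+\frac{E(\beta)}{4\pi}\right). \tag{4.4}$$

We complete the square. For periodic $\varphi$, the potential of $d\varphi/2\pi$ with respect to the first term of $\mathsf k$ is $-\frac12\mathcal K_+\varphi$, and that of $dx/2\pi$ is zero. The second term behaves in the same way, with $\mathcal K_-$ and $y$. By (2.1), the potential of $\mu_\omega=d\omega/2\pi$ is

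$$-\tfrac12\big(\mathcal K_+(\omega-x)+\mathcal K_-(\omega-y)\big)=-\tfrac12(\mathcal H\beta+\log\rho).$$

In particular, $d\arg\eta$ has constant potential. Symmetry of $\mathsf k$ then gives $\int\mathcal H\beta\,d\arg\eta=0$, and so

$$W(\mu_\omega)=-\tfrac12\log\rho+E(\beta)/4\pi.$$

The expression minimized in (4.4) is thus $W(\mu-\mu_\omega)$.

This expression is nonnegative and lower semicontinuous, and it vanishes only for $\mu=\mu_\omega$. Hence $\gamma=0$ exactly when $\mu_\omega$ is a positive measure.

Suppose that $\gamma>0$. For $|s-t|\le\pi$, the kernel of $\mathcal N_n$ is bounded by $K\min(n,|s-t|^{-1})$. Its eigenvalues therefore satisfy $\sum|\lambda_j|^2\le Kn$. Write

$$\det(I+\mathcal N_n)=e^n\prod_j(1+\lambda_j)e^{-\lambda_j}.$$

The factors with $|1+\lambda_j|\ge\frac12$ have a product of modulus at least $e^{-K'n}$. There are at most $4Kn$ other factors, and each has modulus at least $|1+\lambda_j|$. With $m_n=\min(\frac12,\min_j|1+\lambda_j|)$, we obtain

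$$e^{-K'n}m_n^{4Kn}\le e^{-\gamma n^2+o(n^2)}.$$

Thus $m_n\le e^{-cn}$ for large $n$. □

## 5. A Strong Szegő Theorem for Circle Diffeomorphisms

Let $h$ be smooth, with $h'>0$ and $h(x+2\pi)=h(x)+2\pi$. Let $v$ be smooth, real and periodic. The finite Fourier sections of the operator $\varphi\mapsto e^v\sqrt{h'}\,\varphi\circ h$ are

$$U_n=\left[\frac1{2\pi}\int_0^{2\pi}e^{v(x)}\sqrt{h'(x)}\;e^{i(jx-kh(x))}\,dx\right]_{j,k\in S_n}.$$

For even $n$, the operator acts on antiperiodic functions. When $h(x)=x$, the matrix $U_n$ is a Toeplitz matrix.

By conformal welding [10], there is a smooth Jordan curve $\Gamma$ around $0$ for which $y-h(x)$ is constant. It is unique up to dilation. Parametrize it by $t=x$, and put

$$\Phi(z)=\frac1{2\pi i}\int_\Gamma\frac{v\,d\eta}{\eta-z}.$$

The two boundary values of $\Phi$ differ by the real function $v$, so $\operatorname{Im}\Phi$ is continuous across $\Gamma$.

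**Theorem 9.** *For every $n\ge1$,*

$$\det U_n=\rho^{n^2/4}\exp\left(n\operatorname{Re}\Phi(0)+\frac1{2\pi}\int_{\mathbb C\setminus\Gamma}|\Phi'|^2-\frac{I^L}{24}\right)\delta_n, \tag{5.1}$$

*where $\delta_n=2^{-n}\det(I+\mathcal N_n)$ is formed with $\omega=\arg\eta$ and $\alpha=\frac12\tau-\operatorname{Im}\Phi$. Moreover:*

(a) *If $\Gamma$ is strictly starlike, then $\delta_n=1+O(n^{-p})$ for every $p$.*

(b) *If $\Gamma$ is starlike and $(\arg\eta)'$ has finitely many zeros, of finite orders $q_l-1$, then $\delta_n\to\prod_l\mathsf F_{q_l}$.*

(c) *If $\Gamma$ is not starlike, then $\delta_n=e^{-\gamma n^2+o(n^2)}$, with $\gamma>0$ as in Theorem 8.*

*If $h$ is real analytic, then $\delta_n\to1$ if and only if $\Gamma$ is strictly starlike.*

*Proof.* The constant $y-h(x)$ does not affect the determinant, since the elements of $S_n$ sum to zero. Hence $\det U_n=D_n(v)$.

Take $\vartheta=-\operatorname{Im}\Phi$ on $\Gamma$. The associated analytic functions are $Y=i\Phi-i\operatorname{Re}\Phi(0)$ in $\Omega$ and $Z=i\Phi$ in $\Omega^-$. The jump relation gives

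$$\mathcal H\vartheta=\operatorname{Im}Y-\operatorname{Im}Z=v-\operatorname{Re}\Phi(0),\qquad E(\vartheta)=\int_{\mathbb C\setminus\Gamma}|\Phi'|^2.$$

Thus (5.1) follows from Theorem 4, and (a)–(c) follow from Theorem 8.

If $h$ is analytic, so is $(\arg\eta)'$. This function has mean one, so its zeros are finite in number and order. The three cases are then exhaustive, and $\mathsf F_q<1$ gives the last assertion. □

For $h(x)=x$, formula (5.1) and Lemma 3 reduce to the identity of [6, 4], and (a) reduces to the classical strong Szegő theorem. For $v=0$ and strictly starlike $\Gamma$, we obtain

$$\log\det U_n=\frac{n^2}4\log\rho-\frac{I^L}{24}+O(n^{-p}).$$

## 6. Examples

**Example 10.** Let $A=\dot\eta^{\,j}$ with $j\in\frac12\mathbb Z$. Then $\kappa=j$ and $\vartheta=(j-\frac12)\tau$, up to a constant. By (2.3), the powers of $\rho$ in (3.1) cancel, leaving

$$\det(I+\varepsilon\mathcal N)=2^nD_n\!\left(\frac n2\log\frac{\dot y}{\dot x}\right)\exp\left(-\frac{6j^2-6j+1}{12}\,I^L\right).$$

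The same polynomial occurs in [16]. For $j=\frac12$, the operator is similar to the Kerzman–Stein operator. Its determinant $e^{I^L/24}$ corresponds to the fermionic identity of [12], and we do not claim that case as new.

**Example 11.** The test curve $\eta(t)=(3+\cos3t+\sin5t)e^{it}$ of [13] is strictly starlike. Theorem 8(a) applies to $A=e^{i\kappa t}$, and the uniquely solvable equations have bounded $L^2$ condition numbers as $|\kappa|\to\infty$.

**Example 12.** Let $\eta(t)=e^{it}+be^{2it}$ with $0\le b<\frac12$, and let $\omega=\arg\dot\eta$. Then

$$\dot\omega=\frac{1+6b\cos t+8b^2}{|1+2be^{it}|^2}.$$

For $b<\frac14$, we have $\delta_n\to1$. For $b=\frac14$, there is one double zero, and $\delta_n\to\mathsf F_3$. For $b>\frac14$, the curve is not convex, and the equations become exponentially ill conditioned.

## 7. Conclusions

Formula (3.1) evaluates the determinant of the generalized Neumann equations for all smooth data on a Jordan curve. It also shows that unique solvability can coexist with exponential ill conditioning as the index grows. For the coefficients $\eta^\kappa A_0$, this happens whenever the curve fails to be starlike. The same geometric condition governs the strong Szegő theorem for its welding map.

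When $\dot\omega\ge0$ has a zero of infinite order, our results give only $\log\delta_n=o(n^2)$. Multiply connected regions and curves with corners have not been treated.
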